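\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\T}{\widehat{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\PP}[1]{\mathbb{P}\left\{#1\right\}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\st}{st}

\begin{document}
\title{Black-box certificates for algorithmic stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
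\maketitle

\begin{abstract}
Many statistical guarantees assume that the fitting algorithm is stable. Kim and Barber proved that this assumption is essentially untestable: with $n$ data points, no black-box test of stability at sample size $n$ has power much above its level. We show that one can nevertheless certify, from the same $n$ points and $O(\log n)$ refits, that the fitted model is \emph{exactly the output of a stable algorithm}. The certificate is valid for every symmetric algorithm and every distribution, and it has high power when the algorithm is stable across sample sizes. It rests on a local-to-global principle for algorithms with outputs in a Hilbert space. A single algorithm, stable at level $O(\sigma)$ on all datasets, reproduces the black box on every dataset where deleting about $m$ random points usually moves the output by at most $\sigma\sqrt m$, for each $m$. Lower bounds show that both the tolerance $\sqrt m$ and the number of refits are nearly optimal. We also show that the particular data-conditional notion of stability proposed by Kim and Barber remains untestable.
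\end{abstract}

\section{Introduction}

Suppose that an analyst has run an algorithm $\A$ on all of the available data,
\[
\D_n=\big((X_1,Y_1),\dots,(X_n,Y_n)\big)\ \ \longmapsto\ \ \A(\D_n),
\]
and would like a guarantee for the result. A large body of theory supplies one if $\A$ is \emph{stable}, meaning that deleting a training point tends to change its output very little. Examples include generalization bounds \citep{BE02}, confidence intervals from cross-validation \citep{Bayle20}, and coverage of jackknife prediction intervals \citep{BCRT21,LB25}.

For a complicated algorithm, the only way to check this assumption is to run the algorithm. \citet{KB23} proved that such a check must fail. Any valid test of $(\eps,\delta)$-stability at level $\alpha$, given $n$ labeled points and unlimited calls to $\A$, has power at most $\alpha/(1-\delta)$. The reason is that $\A$ may misbehave on datasets that the analyst never sees. They asked whether some notion of stability \emph{conditional on the observed data} could be both testable and sufficient for downstream guarantees, and \citet{LB24a} raised the question again. The established alternative is to give up the fitted model and use a bagged version, which is provably stable \citep{SBW24a}.

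In this work we give a data-conditional notion with both properties. Our starting point is that a guarantee for the fitted model does not require $\A$ to be stable. It is enough that some stable algorithm, fixed before the data were drawn, would have returned the same model. We show that this can be verified by refitting $\A$ after deleting about $1,4,16,\dots$ points at random, and checking that the output moves no faster than the square root of the number deleted.

Theorem~\ref{thm:local} constructs the stable algorithm, losing only a universal constant factor in the level of stability. Theorem~\ref{thm:test} turns it into a test that needs no holdout set and $O(\log n)$ refits. Theorem~\ref{thm:lower} shows that the main features of the test are necessary. In particular, leave-one-out refits alone cannot certify even all constant algorithms.

\section{Background and framework}

A dataset is a finite sequence of points in $\R^d\times\R$, possibly empty. An \emph{algorithm} is a measurable map $\A$ from datasets to a real separable Hilbert space $\Hs$, invariant to the order of the points. No boundedness is assumed. For a randomized algorithm that is symmetric for each seed, our results apply with the seed held fixed. We write $\D_k$ for the first $k$ terms of an i.i.d.\ sequence from a distribution $P$. For any dataset $\D$, we write $\D^{-t}$ for the result of deleting $\min\{t,|\D|\}$ of its points uniformly at random.

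The output may be an entire model, such as a parameter vector or a function in a Hilbert space whose norm we can evaluate. We can also treat an arbitrary regression algorithm \emph{pointwise}, by taking $\Hs=\R$ and working with $\D\mapsto\A(\D)(x)$ separately for each $x$. Our constructions are measurable in $x$, so they again produce regression algorithms. In the pointwise setting, stability under $P$ and power are averaged over an independent test point $x=X_{n+1}$.

\subsection{Algorithmic stability}

\begin{definition}\label{def:stable}
The triple $(\A,P,n)$ is \emph{$(\eps,\delta)$-stable} if
\[
\PP{\|\A(\D_n)-\A(\D_{n-1})\|>\eps}\le\delta,
\]
and is \emph{$\sigma$-stable} if it is $(\eps,\sigma^2/\eps^2)$-stable for all $\eps>0$. The algorithm $\A$ is \emph{globally $\sigma$-stable} if
\begin{equation}\label{eq:global}
\PP{\|\A(\D)-\A(\D^{-t})\|>\eps}\le\frac{t\sigma^2}{\eps^2}\quad\text{for every fixed dataset $\D$, all $t\ge1$ and all $\eps>0$.}
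\end{equation}
\end{definition}

In the pointwise setting, the first notion is that of \citet{KB23}. Global $\sigma$-stability implies $\sigma$-stability for every $P$ and $n$. For $t=1$ it has the same form as the guarantee for bagging in \citet{SBW24a}. Integrating~\eqref{eq:global} gives
\begin{equation}\label{eq:L1}
\E\|\A(\D)-\A(\D^{-t})\|\le2\sigma\sqrt t,
\end{equation}
and similarly $\sigma$-stability gives $\E\|\A(\D_n)-\A(\D_{n-1})\|\le2\sigma$.

\subsection{Tests and certificates}

We use the black-box model of \citet{KB23}, with $n$ labeled points. A \emph{black-box test} receives $\D_n$ and possibly finitely many unlabeled points. It calls $\A$ on at most countably many datasets, real or synthetic, which it may choose adaptively and at random. It sees the outputs and returns $\T\in\{0,1\}$. Kim and Barber require that $\PP{\T=1}\le\alpha$ whenever $(\A,P,n)$ is not stable. We relax this as follows.

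\begin{definition}\label{def:cert}
A test \emph{certifies $\tau$-stability with error $\alpha$} if, for every $(\A,P)$, there is an algorithm $\A'$ such that $(\A',P,n)$ is $\tau$-stable and
\begin{equation}\label{eq:cert}
\PP{\T=1\ \text{ and }\ \A(\D_n)\ne\A'(\D_n)}\le\alpha .
\end{equation}
\end{definition}

The algorithm $\A'$ may depend on $(\A,P,n)$, but not on the data. A test of $\tau$-stability that is valid in the original sense satisfies this definition: take $\A'=\A$ if $\A$ is stable, and a constant algorithm otherwise.

The relaxation preserves guarantees about the fitted model. Let $\mathcal E$ be any set of undesirable pairs (dataset, model), such as those whose training error is far from the risk under $P$. Suppose it is known that $\PP{(\D_n,\A'(\D_n))\in\mathcal E}\le\alpha'$ for all $\tau$-stable algorithms $\A'$. Then~\eqref{eq:cert} gives, for \emph{all} algorithms $\A$,
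\begin{equation}\label{eq:transfer}
\PP{\T=1\ \text{ and }\ (\D_n,\A(\D_n))\in\mathcal E}\le\alpha+\alpha'.
\end{equation}

\subsection{Related work}

\citet{LB24a} extend the hardness result of \citet{KB23} to finite data spaces under a computational budget, and \citet{LB24b} prove a similar result for an algorithm's expected risk. On the positive side, \citet{SBW24a,SBW24b} show that bagging stabilizes any algorithm with bounded outputs in $\R$ or in a Hilbert space. \citet{BS26} extend this to general ensembles and perturbations. These methods change the output even when the base algorithm was already stable. Our Lemma~\ref{lem:bag} is a variant of the bagging inequality of \citet{SBW24a,SBW24b}.

The closest idea comes from differential privacy. Local Lipschitz filters \citep{JR13}, sensitivity preprocessing \citep{CD20} and privacy wrappers \citep{KL23,LRSS25} enforce a guarantee for every black box, while remaining accurate where it is well behaved. The wrappers with a claimed sensitivity bound require a Lipschitz condition on \emph{all} subsets within some number $\lambda$ of deletions, and use $n^{\Theta(\lambda)}$ calls. We target the weaker, average-case stability used in statistical inference, under a hypothesis that a few random subsets can verify. For discrete outputs, \citet{TS13} return the exact output when most subsamples of one size agree on it. For continuous outputs there is no such agreement, and we need all subsample sizes at once.

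Asking for agreement with a good object, instead of goodness itself, is the basic move of property testing \citep{BLR93}. Extending a function from a set where it behaves well is also familiar in concentration inequalities \citep{C15}. Our construction is modeled on Lipschitz truncation in analysis \citep{AF84,ABT18}, and chooses a scale in a manner similar to \citet{L90}. Those extension theorems do not apply directly, because~\eqref{eq:global} is not a Lipschitz condition for a metric, and because we may only evaluate $\A$ on subsets of the given data.

\section{Certifying stability}

\subsection{A local-to-global principle}

For $j\ge0$, let $\D^{[j]}=\D^{-t}$ with $t$ drawn uniformly from $\{4^j,\dots,2\cdot4^j-1\}$. Thus $\D^{[0]}$ is a random leave-one-out dataset, and $\D^{[j]}$ is empty once $4^j\ge|\D|$.

\begin{definition}\label{def:local}
An algorithm $\A$ is \emph{locally $\sigma$-stable at $\D$} if
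\begin{equation}\label{eq:local}
\PP{\|\A(\D)-\A(\D^{[j]})\|>2^j\sigma}\le\tfrac18\quad\text{for all }j\ge0.
\end{equation}
\end{definition}

This condition involves only subsets of $\D$, and at each scale it allows one refit in eight to be arbitrary. A globally $\sigma$-stable algorithm is locally $4\sigma$-stable at every dataset, by~\eqref{eq:global}. Our main result is a converse that applies one dataset at a time.

\begin{theorem}\label{thm:local}
There is a universal constant $C_0$ with the following property. For every algorithm $\A$ and every $\sigma>0$, there is an algorithm $\A^\sigma$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\A^\sigma$ is globally $C_0\sigma$-stable.
\item $\A^\sigma(\D)=\A(\D)$ for every $\D$ at which $\A$ is locally $\sigma$-stable.
\item $\A^\sigma(\D)$ is computed from the outputs of $\A$ on subsets of $\D$, by a rule that depends only on $\sigma$.
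\end{enumerate}
\end{theorem}

The constant does not depend on the sample size, the dimension, or the range of $\A$. The proof is in Appendix~\ref{app:local}. At each scale $j$, we take a robust center of the refits $\A(\D^{[j]})$. If the refits have spread of order $2^j\sigma$, this center is stable at level of order $\sigma$, because averaging over $4^j$ deletions gains a factor $2^{-j}$. We follow the centers from coarse scales to fine ones, and stop when consecutive scales disagree. At a locally stable dataset we never stop, and arrive at $\A(\D)$. The main step is to make the stopping scale itself stable without paying for the number of scales.

\subsection{The multiscale Binomial test}

Fix $\sigma>0$, $\alpha\in(0,1)$ and $n\ge4$, and let
\[
J=\lfloor\log_4n\rfloor,\qquad B=2\lceil32\log(2/\alpha)\rceil,\qquad n_0=\lfloor n/B\rfloor .
\]
The test makes $B(J+1)+1$ calls to $\A$:
\begin{enumerate}
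\item For each $j=0,\dots,J-1$, refit $\A$ on $B$ independent draws of $\D_n^{[j]}$. Count the refits farther than $2^j\sigma$ from $\A(\D_n)$.
\item Refit $\A$ on $B$ disjoint blocks of $n_0$ consecutive data points. Count the refits farther than $\sigma\sqrt n$ from $\A(\D_n)$.
\item Return $\T=1$ if each of these $J+1$ counts is at most $B/16$, and $\T=0$ otherwise.
\end{enumerate}
Step 2 replaces the coarsest scales in~\eqref{eq:local}, so that the fitted model need not be close to $\A(\emptyset)$. To describe the power, let $\sigma_*=\sigma_*(\A,P,n)\in[0,\infty]$ be the smallest value such that
\begin{equation}\label{eq:sigmastar}
\PP{\|\A(\D_n)-\A(\D_{n-t})\|>\eps}\le t\sigma_*^2/\eps^2\quad\text{for all $\eps>0$ and $1\le t\le n-n_0$.}
\end{equation}

\begin{theorem}\label{thm:test}
For every $(\A,P)$, the multiscale Binomial test has the following properties.
\begin{enumerate}[label=(\alph*)]
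\item There is a globally $8C_0\sigma$-stable algorithm $\A'$ satisfying~\eqref{eq:cert}. In particular, the test certifies $8C_0\sigma$-stability with error $\alpha$.
\item Its power satisfies $\mathbb P\{\T=1\}\ge1-48J\sigma_*^2/\sigma^2$.
\item Suppose that the outputs of $\A$ lie in a set of diameter at most $1$, and that $(\A,P,k)$ is $(\eps_0,\delta_0)$-stable whenever $\max\{n_0,n-2/\sigma^2\}<k\le n$. Then
\[
\mathbb P\{\T=1\}\ge1-80(\eps_0+\delta_0)/\sigma^2 .
\]
\end{enumerate}
\end{theorem}

This is proved in Appendix~\ref{app:test}. In the pointwise setting the test uses $n$ labeled points and one test point, which is exactly the regime where the power bound $\alpha/(1-\delta)$ applies. There is no contradiction. The counterexample of \citet{KB23} corrupts a stable algorithm on datasets that contain a rare point. The result is unstable, but on all other datasets it still returns the output of a stable algorithm, and a certificate may say so.

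\subsubsection{The parameter $\sigma_*$}

By part (b), we can certify a level of order $\sigma_*\sqrt{\log n}$ with high power. Often $\sigma_*$ has the order of the leave-one-out perturbation itself. Suppose that, for $n_0<k\le n$, the increment $\A(\D_k)-\A(\D_{k-1})$ has second moment at most $s^2$, and its conditional mean given $\D_{k-1}$ has second moment at most $s^2/n$. Splitting a sum of $t$ increments into a martingale and a drift bounds its second moment by $4ts^2$, so $\sigma_*\le2s$.

Two examples show the range of the result. A binary classifier that is $(0,\delta_0)$-stable at these sample sizes has $\sigma_*\le\sqrt{\delta_0}$, both pointwise and as an element of $L_2(P_X)$. The sample mean of unit-variance data has $\sigma_*\le(nn_0)^{-1/2}$, which is of order $1/n$ for fixed $\alpha$. So the certified level can be far below the level $n^{-1/2}$ guaranteed by bagging a bounded algorithm on half-samples.

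\subsection{Limits of black-box certification}

Could a test tolerate larger changes, or skip most of the scales? We answer this with a simple family of real-valued algorithms. For a finite set $\Omega$ of data points, let $P_\Omega$ be the uniform distribution on $\Omega$, and let $k_\Omega(S)$ be the number of distinct points of $\Omega$ in a dataset $S$.

\begin{theorem}\label{thm:lower}
For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that the following holds. Let $\Hs=\R$ and $\tau>0$. Let $\T$ be any black-box test that makes at most $q\in\{2,3,\dots,\infty\}$ calls and certifies $\tau$-stability with error $\alpha$.
\begin{enumerate}[label=(\alph*)]
\item Let $1\le m\le n$ and $w=\min\{m,\sqrt{m\log(2q)}\}$, and assume $C_\eta w\le\sqrt n$. Let $\varphi$ be any function with $\varphi(n)=1$ and $\varphi(k)=0$ for $k\le n-m$. Then there are an arbitrarily large finite set $\Omega$ and a number $0<h\le C_\eta w\tau$ such that
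\[
\mathbb P\{\T=1\}\le\alpha+\eta\qquad\text{for }\ \A(S)=h\,\varphi(k_\Omega(S))\ \text{ and }\ P=P_\Omega .
\]
\item Let $\Lambda\ge1$ and $q<\infty$. If $\T$ has power greater than $\alpha+2\eta$ whenever $\sigma_*\le\tau/\Lambda$, then
\[
\lceil q/\eta\rceil>\frac{\log n}{\log\lceil16C_\eta^2\Lambda^2\log(2q)\rceil}.
\]
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:lower}, lets $h$ vary with a hidden statistic of the data. The variation is slow enough that the test cannot see it, yet fast enough that no stable algorithm can follow it. A related idea underlies the query lower bound of \citet{LRSS25} for privacy wrappers.

\subsubsection{Near-optimality of the multiscale Binomial test}

First, take $\varphi(k)=\min\{1,(k-n+m)_+/m\}$ in part (a). One deletion changes this algorithm by at most $h/m$ on any dataset, which is far below $\tau$ when $m\gg\log q$. Its total range is only $O(\tau\sqrt{m\log q})$, and still it cannot be certified. So the tolerance $\sqrt m$ cannot be enlarged by more than a factor of order $\sqrt{\log q}$, at any single scale $m\lesssim n/\log q$. For $q=O(\log n)$, this factor is $\sqrt{\log\log n}$.

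Second, take $m=2$ and $\varphi(n-1)=\varphi(n)=1$. Except when the sample contains ties, this algorithm returns the same number on $\D_n$ and on all leave-one-out datasets. Hence even perfect stability at one sample size does not ensure power, however many calls are made. A test that calls $\A$ only on those datasets cannot tell this algorithm from a constant one, so it also has essentially trivial power for some constant algorithm.

Third, by part (b), any test whose certified level is within a polylogarithmic factor of $\sigma_*$ needs at least of order $\log n/\log\log n$ calls.

\section{Extensions}

\subsection{Predictive inference}

Certificates also transfer theorems that involve many fits. Let $\muh_{-i}$ be the regression function fitted without point $i$, and let $R_i=|Y_i-\muh_{-i}(X_i)|$. The $\gamma$-inflated jackknife+ interval \citep{BCRT21} at nominal level $1-a$ is
\[
\Big[-Q\big(\{-\muh_{-i}(x)+R_i\}_{i\le n}\big)-\gamma,\ \ Q\big(\{\muh_{-i}(x)+R_i\}_{i\le n}\big)+\gamma\Big],
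\]
where $Q$ returns the $\lceil(1-a)(n+1)\rceil$-th smallest value. Without stability, the jackknife+ can fail badly conditional on the training data \citep{BB23}. \citet[Theorem 3.2]{LB25} prove the following for any symmetric algorithm, $\gamma>0$, $1\le m\le n$ and $\delta\in(0,1)$. With probability at least $1-3\delta-\omega$, the training-conditional miscoverage is at most
\begin{equation}\label{eq:LB}
a+3\sqrt{\frac{\log(1/\delta)}{2m}}+2\omega,\qquad\text{provided }\ \omega^3\ge\frac2\gamma\,\E\big|\A(\D_{n-1+m})(X)-\A(\D_{n-1})(X)\big|,
\end{equation}
where $X$ is an independent test point. For $m\ge2$, this hypothesis concerns datasets larger than the one we have.

Define the \emph{certified jackknife+} as follows, for $n\ge5$. Run the pointwise multiscale Binomial test on each leave-one-out dataset, with $\alpha=\delta^2/(2n)$. Replace $R_i$ by $+\infty$ unless the $i$-th test accepts at both $X_i$ and $x$.

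\begin{corollary}\label{cor:jack}
Let $1\le m\le n$ and $\omega=(32C_0\sigma\sqrt m/\gamma)^{1/3}$. For every regression algorithm and every $P$, with probability at least $1-4\delta-\omega$, the miscoverage of the certified jackknife+ given the training data and the random subsamples is at most
\[
a+\delta+3\sqrt{\log(1/\delta)/(2m)}+2\omega .
\]
\end{corollary}

Thus training-conditional coverage holds asymptotically for every algorithm as soon as we choose $\sigma\ll\gamma$, with $\delta\to0$ slowly. If also $\sigma_*\sqrt{\log n}\ll\sigma$ at sample size $n-1$, then Theorem~\ref{thm:test}(b) shows that a vanishing fraction of the residuals is replaced. All results in this section are proved in Appendix~\ref{app:ext}.

\subsection{Conditional stability with respect to a new point}

Local stability compares the observed dataset with its subsets. \citet[Section 5.2]{KB23} instead suggested controlling the effect of one \emph{new} data point, conditional on the observed data. The perturbation they consider exceeds $\eps$ with conditional probability
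\[
\delta_\eps(\D_n)=\frac1n\sum_{i=1}^n\mathbb P\Big\{\big|\A(\D_n\setminus i)(X_i)-\A(\D_{n+1}\setminus i)(X_i)\big|>\eps\ \Big|\ \D_n\Big\},
\]
where $\D\setminus i$ omits the $i$-th point. They asked whether such a property can be tested with higher power. For continuous responses, the same ceiling applies.

\begin{theorem}\label{thm:cond}
Fix $\eps\ge0$ and $\delta\in[0,1)$. Let $\T$ be a black-box test satisfying $\mathbb P\{\T=1,\ \delta_\eps(\D_n)>\delta\}\le\alpha$ for all regression algorithms and distributions. Then
\[
\mathbb P\{\T=1\}\le\alpha/(1-\delta)
\]
for every $\A$, and every $P$ under which $Y\mid X$ has no atoms.
\end{theorem}

\subsection{Constants and computation}

Our proof gives $C_0=2\cdot10^7$, which we have not tried to optimize. A simpler construction gives a moderate constant and a mean-square bound, at the cost of a logarithm. In addition, although a certificate never needs to compute the stable algorithm, a Monte Carlo version can be computed with a linear number of refits.

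\begin{proposition}\label{prop:variants}
Fix $\A$ and $\sigma>0$.
\begin{enumerate}[label=(\alph*)]
\item There is an algorithm $\A^\flat$ with properties (b) and (c) of Theorem~\ref{thm:local} such that, for all nonempty $\D$ and all $t\ge1$,
\[
\big(\E\|\A^\flat(\D)-\A^\flat(\D^{-t})\|^2\big)^{1/2}\le\big(12\lceil\log_4|\D|\rceil+4\big)\sigma\sqrt t .
\]
\item Fix integers $B_j\ge4^j$. There is a randomized algorithm, using $B_j$ independent refits $\A(\D^{[j]})$ at each scale, that is globally $6C_0\sigma$-stable when the probability in~\eqref{eq:global} includes its randomness. It returns $\A(\D)$ whenever, for each $j$, at most $B_j/8$ of these refits are farther than $2^j\sigma$ from $\A(\D)$. It needs at most $2+\sum_{j:4^j<|\D|}B_j$ calls.
\end{enumerate}
\end{proposition}

\section{Discussion}

The stability of a black-box algorithm cannot be tested from the data used to train it. We have shown that the same data, and logarithmically many refits, can certify that its output is that of a stable algorithm. By~\eqref{eq:transfer}, this makes stability-based guarantees for the fitted model available without assuming stability.

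The certificate has limits. Like an ordinary test, it bounds the probability of accepting and being wrong, not the probability of error given acceptance. It says nothing about the behavior of $\A$ on other samples, so it does not evade the hardness result of \citet{LB24b} for expected risk. It also concerns the deletion of random points, and does not give uniform stability or privacy. Two questions remain open: the best constant in Theorem~\ref{thm:local}, and whether some other test avoids the factor $\sqrt{\log n}$ between $\sigma_*$ and the certified level.

\appendix

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

By rescaling, assume $\sigma=1$. Write $r_j=2^j$, and let $\ball(x,r)$ denote a closed ball in $\Hs$. For a random vector $V$, write $\Var(V)=\E\|V-\E V\|^2$.

\subsection{Two lemmas}

\begin{lemma}\label{lem:bag}
Let $F$ map datasets into the unit ball of a Hilbert space, and let $K_jF(S)=\E F(S^{[j]})$. Then for every $\D$ and $t\ge1$,
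\[
\E\|K_jF(\D^{-t})-K_jF(\D)\|^2\le5t/4^j .
\]
\end{lemma}

\begin{proof}
Let $m=4^j$ and $U^lF(S)=\E F(S^{-l})$, so that $K_j=m^{-1}\sum_{l=m}^{2m-1}U^l$. We first show that, for any dataset $S$,
\begin{equation}\label{eq:onestep}
v:=\Var\big(U^lF(S^{-1})\big)\le1/(l+1).
\end{equation}
Put $s=|S|$ and $k=l+1$. If $s\le k$, then $v=0$. Otherwise let $I$ be a uniform $k$-subset of $\{1,\dots,s\}$, and define
\[
G=F(S\setminus I),\qquad a_i=\E[G\mid i\in I]-\E G,\qquad L=\sum_{i\in I}a_i .
\]
Then $\sum_ia_i=0$ and $v=s^{-1}\sum_i\|a_i\|^2$. Hence $\E\langle G,L\rangle=kv$, and
\[
\E\|L\|^2=kv+\frac{k(k-1)}{s(s-1)}\sum_{i\ne i'}\langle a_i,a_{i'}\rangle\le kv .
\]
Cauchy--Schwarz gives $kv\le\sqrt{kv}$, which proves~\eqref{eq:onestep}.

Now delete points from $\D$ one at a time. The sequence $U^{l+t-u}F(\D^{-u})$, $u=0,\dots,t$, is a martingale. By~\eqref{eq:onestep}, its increments have variance at most $1/m$ when $l\ge m$. So $\Var(U^lF(\D^{-t}))\le t/m$, and by convexity $\Var(K_jF(\D^{-t}))\le t/m$. Finally,
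\[
\E K_jF(\D^{-t})-K_jF(\D)=\frac1m\sum_{l=m+t}^{2m-1+t}U^lF(\D)-\frac1m\sum_{l=m}^{2m-1}U^lF(\D)
\]
has norm at most $2\min\{1,t/m\}$, and thus squared norm at most $4t/m$.
\end{proof}

Let $\psi_R$ be the projection onto $\ball(0,R)$. It is the gradient of the convex loss of \citet{H64}, which equals $\|v\|^2/2$ for $\|v\|\le R$ and $R\|v\|-R^2/2$ otherwise. For a finitely supported distribution $\nu$ on $\Hs$, let $c_R(\nu)$ be the least-norm minimizer over $y$ of the expected loss of $y-V$, where $V\sim\nu$. It is a zero of
\[
\Psi(y)=\int\psi_R(y-v)\,\mathrm d\nu(v).
\]
It is measurable in the atoms of $\nu$, being the limit as $\lambda\downarrow0$ of the minimizers with added penalty $\lambda\|y\|^2$, which are continuous in the atoms.

\begin{lemma}\label{lem:huber}
If $\nu(\ball(x,R/8))\ge2/3$, then $c=c_R(\nu)$ satisfies
\[
\text{(i)}\ \ \|c-x\|\le3R/4,\qquad\text{(ii)}\ \ \|\Psi(y)\|\ge\tfrac23\min\{\|y-c\|,R/8\}\ \text{ for all }y .
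\]
\end{lemma}

\begin{proof}
By convexity, $s\mapsto\langle\psi_R(z+se),e\rangle$ is nondecreasing for every $z$ and every unit vector $e$.

For (i), let $y=x+(3R/4)e$. If $v\in\ball(x,R/8)$, then $\psi_R(y-v)=y-v$ and $\langle y-v,e\rangle\ge5R/8$. Therefore $\langle\Psi(y),e\rangle\ge\frac23\cdot\frac{5R}8-\frac R3>0$. By monotonicity, $\Psi$ has no zero outside $\ball(x,3R/4)$.

For (ii), write $y=c+se$ with $s\ge0$, and let $s_0=\min\{s,R/8\}$. If $v\in\ball(x,R/8)$, then both $c-v$ and $c+s_0e-v$ have norm at most $R$, by (i). So $\langle\psi_R(c+s_0e-v)-\psi_R(c-v),e\rangle$ equals $s_0$ for these $v$, and is nonnegative for all others. Hence $\langle\Psi(y),e\rangle\ge\langle\Psi(c+s_0e)-\Psi(c),e\rangle\ge\frac23s_0$.
\end{proof}

\subsection{The construction}

Call $\bnu=(\nu_j)_{j\ge0}$ \emph{admissible} if each $\nu_j$ is a finitely supported distribution on $\Hs$, and all but finitely many equal the same point mass. With $V_j\sim\nu_j$ independent, define
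\begin{gather*}
c_j=c_{480r_j}(\nu_j),\qquad \kappa_j=\E\exp\Big(-\frac{\|V_j-V_{j+1}\|^2}{(30r_j)^2}\Big),\\
u_j=\min\big\{1,\,20(\tfrac34-\kappa_j)_+\big\},\qquad \rho=\max_{j\ge0}r_ju_j^2,\qquad \ell=1+2\rho .
\end{gather*}
The maximum exists because $u_j=0$ for large $j$. Let $c(r)$, $r\ge1$, be the piecewise linear path with $c(r_j)=c_j$, and set $\bar c(\bnu)=c(\ell)$.

Call scale $j$ \emph{regular} if $u_j<1$, or equivalently $\kappa_j>0.7$. At a regular scale,
\[
\PP{\|V_j-V_{j+1}\|\le60r_j}\ge\kappa_j-e^{-4}>2/3 .
\]
So there are points $x,x'$ with $\nu_j(\ball(x,60r_j))>2/3$ and $\nu_{j+1}(\ball(x',60r_j))>2/3$. In particular, Lemma~\ref{lem:huber} applies to $\nu_j$ and $\nu_{j+1}$ with their respective radii. Since $(2/3)^2+2/3>1$, these two balls contain a pair of points within $60r_j$ of each other, so $\|x-x'\|\le180r_j$. Lemma~\ref{lem:huber}(i) now gives
\[
\|c_j-c_{j+1}\|\le(360+180+720)r_j=1260\,(r_{j+1}-r_j).
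\]
Every scale with $r_j>\rho$ is regular. If $r\ge\ell$ and $r_j\le r<r_{j+1}$, then $r_j>r/2>\rho$. Consequently,
\begin{equation}\label{eq:lip}
c(\cdot)\text{ is $1260$-Lipschitz on }[\ell,\infty).
\end{equation}

For a dataset $\D$, let $\nu_j(\D)$ be the distribution of $\A(\D^{[j]})$. This sequence is admissible. With $\bar c=\bar c(\bnu(\D))$, define
\begin{equation}\label{eq:twin}
\A^\sigma(\D)=\bar c+\psi_{360}\big(\A(\D)-\bar c\big).
\end{equation}
This map is symmetric and measurable, and it satisfies (c).

To prove (b), suppose that $\nu_j(\ball(\A(\D),r_j))\ge7/8$ for all $j$. Then $\kappa_j\ge(7/8)^2e^{-1/100}>3/4$ for all $j$, so $\rho=0$ and $\bar c=c_0$. Lemma~\ref{lem:huber}(i), with $x=\A(\D)$, gives $\|c_0-\A(\D)\|\le360$. Hence $\A^\sigma(\D)=\A(\D)$.

\subsection{Stability of the construction}

\begin{lemma}\label{lem:perturb}
Let $\bnu$ be a fixed admissible sequence and $\bnu'$ a random one. Suppose that, for all $j$ and all continuous maps $F$ from $\Hs$ into the unit ball of a Hilbert space,
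\begin{equation}\label{eq:close}
\E\Big\|\int F\,\mathrm d\nu_j'-\int F\,\mathrm d\nu_j\Big\|^2\le\frac{5t}{r_j^2}.
\end{equation}
Then $\PP{\|\bar c(\bnu')-\bar c(\bnu)\|>7561\eps}\le5.3\cdot10^6\,t/\eps^2$ for all $\eps>0$.
\end{lemma}

\begin{proof}
Primes denote quantities computed from $\bnu'$. Unprimed quantities are not random.

\emph{Step 1: the scores.} The Gaussian kernel is positive definite on $\Hs$, so the kernel defining $\kappa_j$ equals $\langle\Phi_j(v),\Phi_j(v')\rangle$ for a continuous map $\Phi_j$ into the unit sphere of a Hilbert space. Thus $\kappa_j=\langle\int\Phi_j\,\mathrm d\nu_j,\int\Phi_j\,\mathrm d\nu_{j+1}\rangle$ is an inner product of two vectors of norm at most $1$. Applying~\eqref{eq:close} to each,
\begin{equation}\label{eq:u}
\E(u_j'-u_j)^2\le400\cdot2\Big(\frac{5t}{r_j^2}+\frac{5t}{4r_j^2}\Big)=\frac{5000\,t}{r_j^2}.
\end{equation}

\emph{Step 2: the stopping scale.} Let $\lambda=\max\{\rho,\eps\}$, and suppose $|\rho'-\rho|>\eps$. The larger of $\rho$ and $\rho'$ is at least $\lambda$, so it is attained at a scale $j$ with $r_j\ge\lambda$. At that scale,
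\[
\sqrt{r_j}\,|u_j'-u_j|\ \ge\ |\sqrt{\rho'}-\sqrt\rho|\ \ge\ \sqrt{\rho+\eps}-\sqrt\rho\ \ge\ \frac{\eps}{3\sqrt\lambda},
\]
where the middle step uses concavity of the square root when $\rho'<\rho$. By~\eqref{eq:u}, Markov's inequality and a union bound,
\begin{equation}\label{eq:rho}
\PP{|\rho'-\rho|>\eps}\le\sum_{j:\,r_j\ge\lambda}\frac{9\lambda r_j}{\eps^2}\cdot\frac{5000\,t}{r_j^2}\le\frac{90000\,t}{\eps^2}.
\end{equation}
The square in the definition of $\rho$ is what makes this sum geometric.

\emph{Step 3: the centers.} Fix $j$ with $r_j\ge\eps$, and let $F(v)=\psi_{480r_j}(c_j-v)/(480r_j)$. Then $\int F\,\mathrm d\nu_j=0$. If $j$ is regular for $\bnu'$ and $\|c_j'-c_j\|>\eps$, then Lemma~\ref{lem:huber}(ii) gives $\|\int F\,\mathrm d\nu_j'\|\ge\eps/(720r_j)$. By~\eqref{eq:close},
\begin{equation}\label{eq:center}
\PP{j\text{ is regular for }\bnu'\text{ and }\|c_j'-c_j\|>\eps}\le5\cdot720^2\,t/\eps^2 .
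\end{equation}

\emph{Step 4: comparison at a fixed scale.} Let $r=\ell+2\eps$, and choose $j$ with $r_j\le r<r_{j+1}$. This $j$ is not random, and $r_j>\rho+\eps$. On the event $|\rho'-\rho|\le\eps$, we have $r-4\eps\le\ell'\le r$, and both $j$ and $j+1$ are regular for $\bnu'$. Exclude the event in~\eqref{eq:rho}, and the events in~\eqref{eq:center} for $j$ and $j+1$. Their total probability is at most $5.3\cdot10^6\,t/\eps^2$. On what remains, $\|c'(r)-c(r)\|\le\eps$ by interpolation. Applying~\eqref{eq:lip} to both paths,
\[
\|c'(\ell')-c(\ell)\|\le1260\cdot4\eps+\eps+1260\cdot2\eps=7561\eps.\qedhere
\]
\end{proof}

To prove (a), fix $\D$ and $t\ge1$. By Lemma~\ref{lem:bag}, condition~\eqref{eq:close} holds for $\bnu=\bnu(\D)$ and $\bnu'=\bnu(\D^{-t})$. The last term of~\eqref{eq:twin} has norm at most $360$. So for $\eps\ge1$, Lemma~\ref{lem:perturb} gives
\[
\PP{\|\A^\sigma(\D)-\A^\sigma(\D^{-t})\|>8281\eps}\le5.3\cdot10^6\,t/\eps^2 .
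\]
For $\eps<1$ the bound is trivial. This proves (a) with $C_0=2\cdot10^7$.\qed

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

\subsection{Validity}

Let $r=\sigma\sqrt n$, and let $\pi$ be the distribution of $\A(\D_{n_0})$. The $B$ block refits are i.i.d.\ from $\pi$. Fix a dense sequence in $\Hs$, and let $c$ be its first element with $\pi(\ball(c,3r))>1/2$. If there is none, let $c=0$. The point $c$ does not depend on the data, and in the pointwise setting it is measurable in $x$. We claim that
\begin{equation}\label{eq:anchor}
\PP{\T=1\text{ and }\|\A(\D_n)-c\|>4r}\le e^{-B/64}\le\alpha/2 .
\end{equation}

If $\pi(\ball(c,3r))>1/2$, this event forces at most $B/16$ block refits to lie in $\ball(c,3r)$. By Hoeffding's inequality, this has probability at most $e^{-2B(7/16)^2}$. Otherwise, by density, every ball of radius $2r$ has $\pi$-mass at most $1/2$. Group the blocks into $B/2$ pairs. The two refits in a pair are within $2r$ of each other with probability at most $1/2$, independently across pairs. If $\T=1$, this happens for at least $7/8$ of the pairs, which has probability at most $e^{-9B/64}$. This proves~\eqref{eq:anchor}.

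Next, condition on $\D_n$, and suppose that~\eqref{eq:local} fails for some $j<J$. The count for that scale is Binomial with success probability greater than $1/8$. By Chernoff's bound, it is at most $B/16$ with probability at most $e^{-B/64}\le\alpha/2$. So outside an event of probability $\alpha$, acceptance implies that
\begin{equation}\label{eq:good}
\text{\eqref{eq:local} holds at $\D_n$ for all $j<J$,}\quad\text{and}\quad\|\A(\D_n)-c\|\le4r .
\end{equation}

Define $\widetilde\A(S)=c$ if $|S|\le n-2\cdot4^{J-1}$, and $\widetilde\A(S)=\A(S)$ otherwise. Then $\widetilde\A$ agrees with $\A$ on $\D_n$, and on $\D_n^{[j]}$ for $j<J$. For $j\ge J$, we have $\widetilde\A(\D_n^{[j]})=c$ and $4r\le8\cdot2^j\sigma$. Thus~\eqref{eq:good} implies that $\widetilde\A$ is locally $8\sigma$-stable at $\D_n$. By Theorem~\ref{thm:local}, the algorithm $\A'=\widetilde\A^{8\sigma}$ satisfies (a).

\subsection{Power}

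Markov's inequality for each count, together with symmetry, gives
\begin{multline*}
\mathbb P\{\T=0\}\le16\sum_{j<J}\ \max_{4^j\le t<2\cdot4^j}\PP{\|\A(\D_n)-\A(\D_{n-t})\|>2^j\sigma}\\
+16\,\PP{\|\A(\D_n)-\A(\D_{n_0})\|>\sigma\sqrt n}.
\end{multline*}
In the pointwise setting, this also holds with all probabilities averaged over the test point. Every $t$ in the sum satisfies $t\le n/2\le n-n_0$. By~\eqref{eq:sigmastar}, the right side is at most $(32J+16)\sigma_*^2/\sigma^2$, which proves (b).

For (c), let $\beta=\eps_0+\delta_0$. Terms whose threshold is at least $1$ vanish. The remaining terms involve only increments covered by the hypothesis, so the triangle inequality gives $\E\|\A(\D_n)-\A(\D_{n-t})\|\le t\beta$. By Markov's inequality, the sum over $j$ is at most $\sum_{j:2^j\sigma<1}2\cdot2^j\beta/\sigma\le4\beta/\sigma^2$. The last probability vanishes unless $\sigma\sqrt n<1$, in which case it is at most $\sqrt n\beta/\sigma\le\beta/\sigma^2$. This proves (c).\qed

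\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $M=\lceil8/\eta\rceil$ and $C_\eta=8M^4\sqrt{\log M}$. Given $m$ and $w$ as in part (a), define
\[
v=\lceil w\sqrt{\log M}\rceil,\qquad W=Mv,\qquad\Delta=4M^2W\tau .
\]
Since $w\ge1$, we have $M\Delta\le C_\eta w\tau$ and $2M^2W\le C_\eta w\le\sqrt n$. Let $L\ge Mn^3$ be even. Let $\Omega$ consist of $L$ points $(0,y_l)$, with $y_l$ i.i.d.\ uniform on $[0,1]$. The data are drawn from $P_\Omega$, so unlabeled points carry no information. Write $k(S)=k_\Omega(S)$. Both parts follow from the next lemma.

\begin{lemma}\label{lem:stripes}
Let $\varphi_0,\varphi$ be real functions with $\varphi(n)=1$. Let $b$ be uniform on $\{1,\dots,M\}$, independent of $\Omega$ and the data. Run the test on
\[
\A_b(S)=\varphi_0(k(S))+\Delta\,b\,\varphi(k(S)).
\]
Let $E$ be the event that no call $S$ has both $k(S)\le n-m$ and $\varphi(k(S))\ne0$. Then $\mathbb P\{\T=1,\ E\}\le\alpha+\eta$, where the probability includes $\Omega$ and $b$.
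\end{lemma}

\begin{proof}
Color the first $L/2$ points of $\Omega$ blue and the rest red. Let $s(S)$ be the number of distinct blue points in $S$, plus $(n-k(S))/2$. Define the stripe function $\st(x)=1+(\lfloor x/W\rfloor\bmod M)$. For an independent offset $\theta$, uniform on $\{0,\dots,MW-1\}$, let
\[
\mathcal B_\theta(S)=\varphi_0(k(S))+\Delta\,\st(s(S)+\theta)\,\varphi(k(S)).
\]
Let $N$ be the number of blue draws in $\D_n$, counted with multiplicity. Then $\st(N+\theta)$ is uniform and independent of the colored set $\Omega$ and the data, so we may take $b=\st(N+\theta)$.

\emph{Step 1: the test cannot distinguish $\A_b$ from $\mathcal B_\theta$.} The $n$ draws are distinct with probability at least $1-n^2/L\ge1-1/M$. Condition on this event, so that $s(\D_n)=N$. Consider the run of the test in which calls are answered by the formula for $\A_b$, but with $k(S)$ counting only points of $\D_n$. This run depends only on $\D_n$, $b$ and the test's randomness. It is therefore independent of the points of $\Omega\setminus\D_n$ and of the colors of $\D_n$. Almost surely, none of its countably many calls contains a point of $\Omega\setminus\D_n$. So it is also the run on $\A_b$.

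For a call $S$ with $k(S)>n-m$, the difference $s(S)-N$ is a sum of fewer than $m$ values $\pm1/2$, sampled without replacement from a balanced population. If $w=m$, then $|s(S)-N|<v$ always. Otherwise, by Hoeffding's inequality, some such call has $|s(S)-N|\ge v$ with probability at most
\[
2q\,e^{-2v^2/m}\le2q\,e^{-2\log(2q)\log M}\le1/M .
\]
Also, $(N+\theta)\bmod W$ lies outside $[v,W-v]$ with probability at most $2/M$. Outside these events, $\st(s(S)+\theta)=b$ for all such calls. If $E$ holds as well, then $\A_b$ and $\mathcal B_\theta$ agree on every call, and the two runs coincide. Hence
\begin{equation}\label{eq:couple}
\mathbb P\{\T(\A_b)=1,\ E\}\le\mathbb P\{\T(\mathcal B_\theta)=1\}+4/M .
\end{equation}

\emph{Step 2: no stable algorithm often agrees with $\mathcal B_\theta$.} Fix $\Omega$ and $\theta$. Let $\A'$ be the algorithm that Definition~\ref{def:cert} provides for $(\mathcal B_\theta,P_\Omega)$, and put $g=(\A'-\varphi_0(n))/\Delta$. Then $\E|g(\D_n)-g(\D_{n-1})|\le2\tau/\Delta$. Allowing for ties in the sample,
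\begin{equation}\label{eq:accept}
\mathbb P\{\T(\mathcal B_\theta)=1\}\le\alpha+1/M+\PP{g(\D_n)=\st(N+\theta)}.
\end{equation}
Let $p_n$ be the Binomial$(n,1/2)$ mass function. For $a\in\{1,\dots,M\}$ and integers $u$, define
\[
G_a(i)=\E\big[(1-|g(\D_n)-a|)_+\ \big|\ N=i\big],\qquad H(u)=\sum_ip_n(i)\,G_{\st(i+u)}(i).
\]
The last probability in~\eqref{eq:accept} is at most $H(\theta)$. The function $H$ has period $MW$. Its average over a period is at most $1/M$, because $\sum_aG_a\le1$. Shifting the index of summation gives
\[
|H(u+1)-H(u)|\le\sum_{i\in\mathbb Z}|p_n(i+1)-p_n(i)|+\sum_{i=0}^{n-1}\min\{p_n(i),p_n(i+1)\}\max_a|G_a(i+1)-G_a(i)| .
\]
The first sum equals $2\max_ip_n(i)\le2/\sqrt n$.

For the second sum, $\min\{p_n(i),p_n(i+1)\}\le p_{n-1}(i)$, since the two ratios to $p_{n-1}(i)$ are $n/(2(n-i))$ and $n/(2(i+1))$. Condition on $\D_{n-1}$ having $i$ blue draws. Up to ordering, adding a random blue point gives the law of $\D_n$ given $N=i+1$, and adding a random red point gives its law given $N=i$. Comparing each with $g(\D_{n-1})$,
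\[
\max_a|G_a(i+1)-G_a(i)|\le2\,\E\big[|g(\D_n)-g(\D_{n-1})|\ \big|\ \D_{n-1}\text{ has $i$ blue draws}\big].
\]
So the second sum is at most $4\tau/\Delta$, and
\[
H(\theta)\le\frac1M+MW\Big(\frac2{\sqrt n}+\frac{4\tau}\Delta\Big)\le\frac3M .
\]
Combining this with~\eqref{eq:couple} and~\eqref{eq:accept} gives the bound $\alpha+8/M\le\alpha+\eta$.
\end{proof}

\emph{Part (a).} Take $\varphi_0=0$. The event $E$ always holds, so some fixed pair $(\Omega,b)$ has acceptance probability at most $\alpha+\eta$. Set $h=\Delta b$.

\emph{Part (b).} Let $I=\lceil q/\eta\rceil$ and $K=\lceil16C_\eta^2\Lambda^2\log(2q)\rceil$, and suppose for contradiction that $K^I\le n$. For $i=1,\dots,I$, let $w_i$ and $\Delta_i$ be the values of $w$ and $\Delta$ at $m=K^{i-1}$. Then $C_\eta w_i\le K^{i/2}/(4\Lambda)\le\sqrt n$. With $b_1,\dots,b_I$ independent and uniform on $\{1,\dots,M\}$, define
\[
\A(S)=\sum_{i=1}^I\Delta_ib_i\,\mathbf 1\{k(S)>n-K^i\},\qquad\text{where }\ \Delta_ib_i\le\frac{\tau K^{i/2}}{4\Lambda}.
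\]
If the sample has no ties, then $|\A(\D_n)-\A(\D_{n-t})|=\sum_{i:K^i\le t}\Delta_ib_i\le\tau\sqrt t/(2\Lambda)$. Ties have probability at most $1/n$, and the difference never exceeds $\tau\sqrt n/(2\Lambda)$. So its second moment is at most $t\tau^2/\Lambda^2$, and $\sigma_*\le\tau/\Lambda$ for every choice of $\Omega,b_1,\dots,b_I$.

The $I$ ranges $n-K^i<k(S)\le n-K^{i-1}$ are disjoint. So for some $i$, the probability that any call falls in the $i$-th range is at most $q/I\le\eta$. Apply Lemma~\ref{lem:stripes} conditionally on $(b_{i'})_{i'\ne i}$, with $m=K^{i-1}$ and $\varphi(k)=\mathbf 1\{k>n-K^i\}$. The average power is at most $\alpha+2\eta$, a contradiction. Hence $K^I>n$.\qed

\section{Proofs for the extensions}\label{app:ext}

\subsection{Proof of Corollary~\ref{cor:jack}}

Apply Theorem~\ref{thm:test}(a) pointwise at sample size $n-1$. This gives one regression algorithm $\A'$ that, for every $x$, is globally $8C_0\sigma$-stable and satisfies~\eqref{eq:cert}. By~\eqref{eq:L1}, the bound~\eqref{eq:LB} applies to $\A'$ with the stated $\omega$.

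Let $E$ be the event that, for some $i$, the $i$-th test accepts at $X_i$ or $X_{n+1}$ although the $i$-th leave-one-out fits of $\A$ and $\A'$ differ at that point. Both points are independent of $\D_n\setminus i$, so $\PP E\le2n\alpha=\delta^2$. By Markov's inequality, with probability at least $1-\delta$, the conditional probability of $E$ given the training data and subsamples is at most $\delta$. Outside $E$, each number entering the two quantiles at $x=X_{n+1}$ either equals its counterpart for $\A'$ or is $+\infty$. The certified interval then contains the interval for $\A'$, and the result follows.\qed

\subsection{Proof of Theorem~\ref{thm:cond}}

We combine the corrupted output of \citet{KB23} with resampling from a large finite population, as in \citet{B20}. Fix $p\in(\delta,1)$, and let $\Omega$ consist of $L$ i.i.d.\ draws from $P$, which are almost surely distinct. Mark each $n$-element subset of $\Omega$ independently with probability $p$. Define
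\[
\A'(S)(x)=\begin{cases}1+\eps+\max_i\A(S\setminus i)(x),&\text{if $|S|=n$ and $S$ is a marked set},\\ \A(S)(x),&\text{otherwise.}\end{cases}
\]
Draw the labeled and unlabeled data from $P_\Omega$. As $L\to\infty$, the sampled indices are distinct with probability tending to $1$. Given this event, the data have the same law as under $P$.

Consider the run of the test on $\A$. Given the data and the test's randomness, every point of $\Omega\setminus\D_n$ has a conditional law without atoms, even if its features appear in the unlabeled data. So almost surely no call contains such a point, and the only $n$-element subset of $\Omega$ that can be called is $\D_n$. This set is unmarked with probability $1-p$, independently of the run. In that case the runs on $\A$ and $\A'$ coincide.

For $(\A',P_\Omega)$, the quantity $\delta_\eps(\D_n)$ is at least $1/(nL)$ times the number of marked sets among the $n(L-n)$ distinct sets $(\D_n\setminus i)\cup\{z\}$ with $z\in\Omega\setminus\D_n$. This lower bound converges in probability to $p>\delta$. Averaging the validity condition over $\Omega$ and the marks gives
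\[
\alpha\ge(1-p)\,\mathbb P\{\T=1\text{ under }(\A,P)\}-o(1).
\]
Let $L\to\infty$, and then $p\downarrow\delta$.\qed

\subsection{Proof of Proposition~\ref{prop:variants}}

Assume $\sigma=1$.

\emph{Part (a).} We use clipped averages with shrinking radii, as in \citet{BDKU20}. Set $g_j(\D)=\A(\emptyset)$ when $4^j\ge|\D|$, and otherwise define
\[
g_j(\D)=\E\Big[g_{j+1}(\D)+\psi_{5r_j}\big(\A(\D^{[j]})-g_{j+1}(\D)\big)\Big].
\]
This identity then holds for all $j$. Let $\A^\flat(\D)=g_0(\D)+\psi_2(\A(\D)-g_0(\D))$.

Suppose that $\A$ is locally $1$-stable at $\D$. We show by downward induction that $\|g_j(\D)-\A(\D)\|\le2r_j$. This follows from~\eqref{eq:local} when $4^j\ge|\D|$. Assume it holds for $j+1$. If $\A(\D^{[j]})$ is within $r_j$ of $\A(\D)$, then no clipping occurs, and the bracket is within $r_j$ of $\A(\D)$. Otherwise the bracket is within $9r_j$. Its mean is therefore within $(7/8+9/8)r_j=2r_j$. The case $j=0$ gives $\A^\flat(\D)=\A(\D)$.

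Now let $\D$ be arbitrary, and put $\D'=\D^{-t}$. The identity minus a projection onto a closed convex set is $1$-Lipschitz, so $y\mapsto y+\psi_R(v-y)$ is $1$-Lipschitz. With $F(S)=\psi_{5r_j}(\A(S)-g_{j+1}(\D))$, it follows that
\[
\|g_j(\D')-g_j(\D)\|\le\|g_{j+1}(\D')-g_{j+1}(\D)\|+\|K_jF(\D')-K_jF(\D)\| .
\]
By Lemma~\ref{lem:bag}, the last term has root mean square at most $5\sqrt{5t}\le12\sqrt t$. Sum over $j<\lceil\log_4|\D|\rceil$, and add $4$ for the two final corrections.

\emph{Part (b).} In~\eqref{eq:twin}, replace each $\nu_j(\D)$ by the empirical distribution of $B_j$ independent draws from it, and call the result $\widehat\A(\D)$. All scales with $4^j\ge|\D|$ need only the single value $\A(\emptyset)$, which gives the number of calls. The agreement claim follows from the proof of Theorem~\ref{thm:local}(b), applied to the empirical distributions.

For each fixed $S$, the empirical sequence satisfies~\eqref{eq:close} with $\bnu=\bnu(S)$ and $t=1$, because $B_j\ge r_j^2$. As at the end of Appendix~\ref{app:local}, this gives $\mathbb P\{\|\widehat\A(S)-\A^\sigma(S)\|>\eps\}\le C_0^2/\eps^2$. Apply this at $S=\D$ and $S=\D^{-t}$, and combine it with Theorem~\ref{thm:local}(a):
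\[
\PP{\|\widehat\A(\D)-\widehat\A(\D^{-t})\|>3\eps}\le(t+2)C_0^2/\eps^2\le t(6C_0)^2/(3\eps)^2 .
\]
This is global $6C_0$-stability.\qed

\end{document}
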